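# Stickiness Meets Scheduling: The Amortized Value of Convex Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust POMDP (RPOMDP), an adversary called nature picks the transition probabilities from an uncertainty set. The value depends on whether nature must keep its choice. This *stickiness* is normally an assumption made by the modeler. We show when the agent can enforce it.

We consider a batch of $N$ copies of an RPOMDP with finite horizon $K$ and a compact convex, possibly non-rectangular, set of transition functions. The copies share one nature, and at each step the agent advances one copy while the others pause. We prove the following.

1. If nature moves first, the value per copy converges to one explicit limit for every stickiness, even if nature observes all states. With observable rewards, the limit is the optimal value of the worst single POMDP. If the agent moves first against a fully informed dynamic nature, batching gains nothing.
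2. If nature moves first, a model-independent schedule makes the run of a random copy, under any policy, $O(1/\log N)$-close in total variation to a run against a static nature.
3. This rate is optimal, and the batch may have to be nearly exponential in $K$. For layered rectangular models, polynomially many copies suffice.

## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) [Kaelbling et al., 1998] starts from probabilities that are rarely known exactly. Robust models replace them by an uncertainty set and let an adversary, *nature*, choose from it [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Nature is *static* if it chooses once and *dynamic* if it chooses again at every step. For discounted, fully observable models with $(s,a)$-rectangular uncertainty, the two readings have the same optimal value.

Bovy et al. [2024] showed that the two can differ for robust POMDPs (RPOMDPs), even under rectangularity. They organized the possible semantics by two assumptions. *Stickiness* says when nature's choices become permanent, and the *order of play* says whether nature sees the current action. Each can change the value.

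This leaves the modeler with a difficult choice. The static guarantee is the higher one, but it is void if the environment changes. The dynamic guarantee is safe, but it can be far lower. We ask whether the static guarantee can be obtained without the static assumption.

An agent often has many instances of one task, such as orders in a workshop or samples in a laboratory, and may decide which to advance next. We show that this freedom suffices, provided nature chooses before it learns which instance is advanced. Nature may observe the entire past and change its choice at every step. The agent never idles and takes no additional steps.

**Contributions.** All results assume a finite horizon and a compact convex set of transition functions.

1. **In large batches, the order of play decides whether stickiness matters.** If nature moves first, all stickiness functions give the same limiting value, which is at least the static value. With observable rewards, it is the value against a nature that must *announce* one fixed model. If the agent moves first against an informed dynamic nature, the value is that of a single copy (Theorem 1).
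2. **Stickiness can be enforced.** When nature moves first, one randomized schedule transfers every static guarantee of every policy to every stickiness, with error $O(1/\log N)$ per copy. The schedule depends only on $N$ and the horizon (Theorem 2).
3. **The cost of enforcement.** No schedule improves the rate $1/\log N$. For a one-dimensional uncertainty set with positive probabilities at least $1/4$, the worst-case batch size for a small constant error is $2^{\tilde\Theta(K)}$ (Theorem 3). For layered rectangular models it is polynomial (Theorem 4).

Full proofs are in Appendices A–C.

## 2 Preliminaries

Logarithms have base 2. From here on, constants hidden in $O(\cdot)$ are universal. The total variation distance $d_{\mathrm{TV}}$ of two distributions is the largest difference of their expectations over $[0,1]$-valued functions.

### 2.1 Robust POMDPs

**Definition 1 (RPOMDP; Bovy et al., 2024).** An RPOMDP $M$ has finite sets $S$ of states and $A$ of actions, an initial state $s_I$, and rewards $R(s,a)$. It has a nonempty set $\boldsymbol U$ of assignments to finitely many real variables, and each $u\in\boldsymbol U$ determines a transition function $T_u(s,a,s')$. It also specifies deterministic observation functions for both players, a stickiness function, and an order of play. We write $O(s)$ for everything the agent observes in state $s$.

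**Uncertainty assumptions.** At each step the agent picks an action and nature picks an assignment. The agent never sees the assignment. Nature sees all earlier actions, and it sees the current action exactly when the agent moves first.

The stickiness function determines, from nature's observation and the action, which variables keep their current value forever. Under *zero* stickiness none do, and under *full* stickiness all do from the first step. Repeating one assignment is always allowed.

We call nature *informed* if it observes the state. An informed nature with zero stickiness can imitate every other nature with the same order of play. Guarantees for the agent therefore need only be proved against it.

**Policies and values.** Policies are history-dependent and randomized, and nature's distributions have finite support. The value $V(M)$ is the supremum over agent policies of the infimum over nature policies of the expected reward in $K$ steps.

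We use two finite-horizon results of Bovy et al. [2024]. The supremum and infimum commute (their Theorem 3). Mixtures of deterministic policies are equivalent to stochastic policies (their Appendix G.3), so we may describe agent policies using private random choices.

### 2.2 Standing Assumptions

We assume that $\mathcal T=\{T_u: u\in\boldsymbol U\}$ is **compact and convex**. A *run* is a sequence $(s_0,a_0,\dots,s_K)$ with $s_0=s_I$ in which each transition is possible under some $T\in\mathcal T$. Let $\Omega$ be the set of runs. We normalize rewards so that the total reward of each run lies in $[0,1]$.

Let $P^\pi_T$ be the law of the run under policy $\pi$ and a fixed $T$, and let $V(\pi,T)$ be its expected reward. The value under full stickiness with nature first is
$$V^{\mathrm{full}}=\max_\pi\min_{T\in\mathcal T}V(\pi,T).$$
We write $V^{\mathrm{zero}}$ for the value under zero stickiness with the agent first and an informed nature.

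Our bounds use two parameters:
$$d=\max\{1,\dim\mathcal T\},\qquad \beta=\min\{K,\,2/p_{\min}\}.$$
Here $p_{\min}$ is the infimum of the positive transition probabilities occurring in $\mathcal T$, and $2/0=\infty$.

## 3 Batches and Their Amortized Value

We first define batches and then determine their value as the number of copies grows.

**Definition 2 (Batch).** The batch $M^N$ is the RPOMDP with horizon $NK$, uncertainty set $\boldsymbol U$, and states $(s^c,k^c)_{c=1}^N$. Every copy $c$ starts at $(s_I,0)$ and is finished when $k^c=K$.

Under assignment $u$, action $(c,a)$ earns $R(s^c,a)/N$ and moves copy $c$ to $(s',k^c+1)$ with probability $T_u(s^c,a,s')$. The other copies do not change. An action naming a finished copy is applied to the first unfinished one. The agent observes $(O(s^c),k^c)_{c=1}^N$.

The stickiness, order of play, and nature's observations in $M^N$ are specified separately. The copies share the variables, so a nature that moves first picks one assignment for whichever copy is served.

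Write $T\sim T'$ if $T$ and $T'$ induce the same distribution of the agent's observations for every sequence of $K$ actions. Define
$$V^\infty=\inf_{T\in\mathcal T}\ \max_\pi\ \min_{T'\in\mathcal T:\,T'\sim T}V(\pi,T').$$
This is the value when nature fixes a model and discloses its observable behavior. Clearly $V^{\mathrm{zero}}\le V^{\mathrm{full}}\le V^\infty$.

**Theorem 1 (Amortized value).** *Let $M$ have a finite horizon and compact convex $\mathcal T$.*

1. *Suppose nature moves first in $M^N$. For every choice of stickiness functions and of nature's observation functions, $V(M^N)\le V^\infty$ and*
$$\lim_{N\to\infty}V(M^N)=V^\infty .$$
2. *Suppose the agent moves first, stickiness is zero, and nature is informed. Then $V(M^N)=V^{\mathrm{zero}}$ for every $N$.*

*Proof sketch.* Against a static nature, the agent can use a few of $m$ consecutive copies to estimate the observable behavior, and so earn nearly $V^\infty$ on the rest. We treat these $m$ copies as one long task and apply Theorem 2 below to a batch of long tasks. For the second part, nature sees which copy is served and plays a separate game on each. See Appendix B. ∎

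If $R(s,a)$ depends only on $O(s)$ and $a$, then $T'\sim T$ implies $V(\pi,T')=V(\pi,T)$. This gives the following.

**Corollary 1 (Observable rewards).** *If rewards depend only on the agent's observation and action, in particular if $M$ is fully observable, the limit in Theorem 1(1) is*
$$\min_{T\in\mathcal T}\ \max_\pi V(\pi,T).$$

The order of play can make a large difference. Theorem 3 gives models with $V^{\mathrm{zero}}\le0.1$ and $V^\infty\ge0.95$.

*Remark 1.* Convexity cannot be dropped. Suppose the task is to predict an observed coin whose bias is either 0 or 1. Under full stickiness the batch value tends to 1. Under zero stickiness nature can toss a fair coin each time, and the value is $1/2$.

## 4 Enforcing Stickiness

A *schedule* is a random sequence of copy indices, drawn privately in advance, in which every copy occurs $K$ times. Together with a policy $\pi$ for $M$, it defines a batch policy: whenever a copy is served, draw its action from $\pi$ using that copy's own history.

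**Theorem 2 (Stickiness can be enforced).** *For all $K\ge1$ and $N\ge2$ there is a schedule with the following property. Let $M$ have horizon $K$ and compact convex $\mathcal T$, and let every copy follow a policy $\pi$. Let nature move first and use any policy. Then the law $P$ of the run of a uniformly chosen copy satisfies*
$$d_{\mathrm{TV}}\Big(P,\ \sum_T\lambda(T)P^\pi_T\Big)=O\!\left(\frac{\beta dK\log(2K)}{\log N}\right)$$
*for some finitely supported distribution $\lambda$ on $\mathcal T$. In particular, $V^{\mathrm{full}}-V(M^N)$ is at most this error.*

The distribution $\lambda$ is a fully sticky nature policy. Since the theorem concerns entire runs, it transfers all bounded objectives and constraints on a run at once.

### 4.1 The Schedule

The schedule consists of successive *frames*. In a frame, a set of copies is served once each, in uniformly random order.

A *cohort with group size $n$* is a set of $\ell n$ copies that takes each of its $K$ steps during $\ell$ consecutive frames. For each step, the cohort is split uniformly at random into $\ell$ groups of size $n$, one per frame. Every split and every order uses fresh randomness.

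Random orders prevent nature from targeting individual copies. Nature could still vary its choice at the pace of a cohort, so we run cohorts at many speeds simultaneously.

**Definition 3 (Multiscale schedule).** Put
$$q=\lceil\log K\rceil,\quad L=\lfloor\tfrac12\log N\rfloor,\quad J=\lfloor L/2\rfloor .$$
If $J<\max\{q,1\}$, use any schedule. Otherwise put $n=\lfloor N/(J2^L)\rfloor$ and use frames $0,\dots,2^L-1$. *Block $x$ of scale $i$* is the interval $[x2^i,(x+1)2^i)$.

For $0\le i<J$ and $0\le x\le2^{L-i}-K$, create a cohort $(i,x)$ of $n2^i$ new copies, with group size $n$. It takes step $k\in\{0,\dots,K-1\}$ during block $x+k$ of scale $i$. Copies belonging to no cohort are served at the end.

Fix $\pi$ and $f\colon\Omega\to[0,1]$. Let $F(T_0,\dots,T_{K-1})$ be the expectation of $f$ when step $k$ uses $T_k$. This function is affine in each argument. Let $w_0(t)\in\mathcal T$ be the average of the transition functions that nature plays during frame $t$.

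**Lemma 1 (Cohorts see averages).** *Let nature move first. Consider a cohort $\mathcal C$ with group size $n$ whose frames contain at most $B$ copies each. Let $W_k$ be the average of $w_0(t)$ over the frames of its step $k$, and let $\omega^c$ be the run of copy $c$. With $H=Kd\log(2NK)$,*
$$\mathbb E\,\Big|\frac1{|\mathcal C|}\sum_{c\in\mathcal C}f(\omega^c)-F(W_0,\dots,W_{K-1})\Big|=O\!\left(\frac{K\sqrt{BH}}{n}\right).$$

The second lemma is deterministic. Frame indices are read modulo $2^L$, $\mathbb E_t$ averages over them, and $w_j(t)$ is the average of $w_0$ over the block of scale $j$ containing $t$.

**Lemma 2 (Most scales look static).** *For $q\le L$ and every sequence $w_0$ in $\mathcal T$ of length $2^L$,*
$$\sum_{i=0}^{L-q}\Big|\mathbb E_t\Big[F\big((w_i(t+k2^i))_{k=0}^{K-1}\big)-F\big(w_{i+q}(t),\dots,w_{i+q}(t)\big)\Big]\Big|\le4(3q+96)\beta dK .$$

*Proof sketch of Theorem 2.* By Lemma 1, the cohorts of scale $i$ realize the first term of the $i$-th summand, whatever nature does. The second term is an expectation under a mixture of static models. The right-hand side does not depend on $L$, so averaging over $J=\Theta(\log N)$ scales gives the claim. See Appendix A. ∎

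### 4.2 How Many Copies Are Needed

The slow rate cannot be avoided, even if nature observes nothing.

**Theorem 3 (Optimality).** *Consider zero stickiness with nature first. There are RPOMDPs with compact convex $\mathcal T$, $d=1$ and $p_{\min}=1/4$ as follows.*

1. *One model with $K=4$ satisfies, for all $N$,*
$$V(M^N)\le V^{\mathrm{full}}-\frac1{32(\log N+4)} .$$
2. *There is a constant $c_0>0$ such that, for every sufficiently large $K$, a model with $\mathrm{poly}(K)$ states has $V^{\mathrm{full}}\ge0.95$, while $V(M^N)\le0.1$ whenever $\log N\le c_0K/\log K$.*

*Proof sketch.* The task tosses a hidden coin repeatedly, and the reward tests whether its bias stayed constant. Nature makes the bias fluctuate at dyadic time scales in such a way that no choice of service times avoids the fluctuations. See Appendix C. ∎

For $d=1$ and $p_{\min}\ge1/4$, Theorem 2 achieves error $\varepsilon$ with $\log N=O(K\log(2K)/\varepsilon)$. For small constant $\varepsilon$, the necessary and sufficient values of $\log N$ thus agree up to a factor of order $\log^2K$.

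Both lower-bound models reuse one variable in several steps. Without such coupling, small batches suffice. Call $M$ *layered* if $S$ is partitioned into $S_0,\dots,S_K$ with $s_I\in S_0$, and transitions from $S_k$ lead to $S_{k+1}$ for $k<K$. Call $\mathcal T$ *$s$-rectangular* if the transitions of different states can be chosen independently.

**Theorem 4 (Layered rectangular models).** *If $M$ is layered and $\mathcal T$ is compact, convex and $s$-rectangular, then the conclusion of Theorem 2 holds with error*
$$O\Big(K^{3/2}\sqrt{d\log(2NK)/N}\Big)$$
*for the schedule consisting of $K$ frames that each contain all copies.*

*Proof.* Apply Lemma 1 with $n=B=N$. By rectangularity, some $W\in\mathcal T$ agrees with $W_k$ on $S_k$ for every $k<K$. Hence $F(W_0,\dots,W_{K-1})=F(W,\dots,W)$ for every $f$. Let $\lambda$ be the law of $W$. ∎

*Example 1.* Consider the layered rectangular model in Figure 2 of Bovy et al. [2024], with its original rewards. Its values are $65\frac12$ under zero stickiness and $66\frac23$ under full stickiness. Informing nature changes nothing, because it already knows the agent's history and each variable belongs to one state. The POMDP with both variables equal to $1/3$ has value $66\frac23$, so $V^\infty=66\frac23$.

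Now take a batch with an informed nature and zero stickiness. Its value stays at $65\frac12$ if the agent moves first. If nature moves first, it tends to $66\frac23$ with error of order at most $\sqrt{\log N/N}$.

## 5 Related Work

We first relate the results to existing RPOMDP methods and then discuss the origins of the techniques.

### 5.1 Consequences for RPOMDP Methods

Bovy et al. [2024] found that the methods they surveyed use only two combinations of assumptions. Table 1 shows what each combination means for a batch. In particular, a policy with a finite-horizon static guarantee can be used unchanged against a dynamic nature that moves first. Only the order of service has to change.

| Assumptions on one copy | Example methods | Meaning in a batch |
|---|---|---|
| Zero stickiness, agent first | Osogami [2015] | With an informed nature, the exact value when nature sees which copy is served |
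| Full stickiness, nature first | Suilen et al. [2020]; Cubuktepe et al. [2021] | An asymptotic guarantee under every stickiness when nature moves first |

*Table 1: The two common semantics, for finite horizons and compact convex $\mathcal T$.*

### 5.2 Further Related Work

Known equalities between static and dynamic values rest on forms of rectangularity [Iyengar, 2005; Wiesemann et al., 2013; Grand-Clément et al., 2024]. For one discounted, fully observable model with convex uncertainty, Suilen and Pérez [2026] identify the dynamic values under the two orders of play with the static values of rectangular *hulls*. Our limit is expressed by the original set.

Li and Zhou [2026] express the static value of a robust MDP through a worst-case prior, and note that it can be strictly below the value of the worst single model. Wang and Si [2026] use learning to characterize average-reward robust values by the values of individual models. Both works assume a fixed transition function. The formula for $V^\infty$ resembles the benchmark of Rustichini [1999] for partial monitoring.

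The closest precedent for our question is in information theory. Random coding makes an arbitrarily varying memoryless channel no worse than the worst channel in its convex hull [Blackwell et al., 1960], and the robustification technique of Ahlswede [1986] uses random permutations. The steps of a controlled process cannot be permuted, which is why we need many time scales. Lemma 1 is related to the robustness of random sampling against adaptive adversaries [Ben-Eliezer and Yogev, 2020]. Theorem 2 can also be read as a controlled, quantitative relative of the theorem of Ryll-Nardzewski [1957] on spreadable sequences.

The idea that a bounded sequence fluctuates little at most scales is taken from Drucker [2013], Feige et al. [2017], and Qiao and Valiant [2019]. Applied directly, it gives only the rate $1/\sqrt{\log N}$ here. Lemma 2 reaches $1/\log N$ by also controlling the first-order terms, with a telescoping argument in the style of paraproduct estimates. Our second lower bound adapts the random-tree construction of Qiao and Valiant from contiguous windows to arbitrary service times.

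## 6 Conclusion

For finite-horizon RPOMDPs with compact convex uncertainty, an agent with many copies of a task can make a dynamic nature that moves first behave almost statically. The amortized value is then independent of stickiness and of nature's observations. The error of enforcement is of order $1/\log N$ in the worst case, and polynomially small for layered rectangular models.

We have not determined the optimal dependence on $d$, or the rate of convergence to $V^\infty$ when it exceeds $V^{\mathrm{full}}$. The amortized value under partial stickiness with the agent first also remains open.

## References

- R. Ahlswede. Arbitrarily varying channels with states sequence known to the sender. *IEEE Trans. Inf. Theory*, 32(5), 1986.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19(3), 1967.
- O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
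- D. Blackwell, L. Breiman, and A. J. Thomasian. The capacities of certain channel classes under random coding. *Ann. Math. Statist.*, 31(3), 1960.
- E. M. Bovy, M. Suilen, S. Junges, and N. Jansen. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. *IJCAI*, 2024. Extended version: arXiv:2405.04941.
- M. Cubuktepe, N. Jansen, S. Junges, A. Marandi, M. Suilen, and U. Topcu. Robust finite-state controllers for uncertain POMDPs. *AAAI*, 2021.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 5(3), 2013.
- U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM J. Comput.*, 46(1), 2017.
- J. Grand-Clément, N. Si, and S. Wang. Tractable robust Markov decision processes. arXiv preprint, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.
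- G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30(2), 2005.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artif. Intell.*, 101, 1998.
- P. Li and Z. Zhou. Robust Markov decision processes under static model uncertainty. arXiv:2612.16353, 2026.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5), 2005.
- T. Osogami. Robust partially observable Markov decision process. *ICML*, 2015.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- A. Rustichini. Minimizing regret: The general case. *Games Econ. Behav.*, 29, 1999.
- C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. *Colloq. Math.*, 4, 1957.
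- M. Suilen, N. Jansen, M. Cubuktepe, and U. Topcu. Robust policy synthesis for uncertain POMDPs via convex optimization. *IJCAI*, 2020.
- M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
- S. Wang and N. Si. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945, 2026.
- W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 38(1), 2013.

## Appendix A: Stickiness Can Be Enforced

This appendix proves Lemmas 1 and 2 and Theorem 2. For a difference $X$ of transition functions, write
$$|X|=\max_{s,a}\sum_{s'}|X(s,a,s')|.$$
The diameter of $\mathcal T$ in this norm is at most 2. Once the policies are fixed, the batch has only finitely many possible plays.

### A.1 Proof of Lemma 1

Reveal each split at the start of the step it governs. Reveal the order within a frame one copy at a time, after nature's move. Given everything revealed so far and nature's current move, the next copy is uniform among the unserved copies of the frame. This is where we use that nature moves first.

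For $\mathbf T=(T_0,\dots,T_{K-1})\in\mathcal T^K$ and a partial run $h$ with $k$ steps, let $v_{\mathbf T}(h)\in[0,1]$ be the expectation of $f$ when $h$ is continued with $\pi$ and $T_k,\dots,T_{K-1}$.

**Uniform concentration.** Replacing $\mathbf T$ by $\mathbf T'$ changes $v_{\mathbf T}(h)$ by at most $\sum_k|T_k-T'_k|$. By the volume bound, $\mathcal T$ has a $1/(NK)$-net of size at most $(5NK)^d$. Hence a set of at most $(5NK)^{Kd}$ vectors $\mathbf T$ approximates all functions $v_{\mathbf T}$ within $1/N$.

We use the tail bound
$$\Pr(|Z|>x)\le2e^{-x^2/(2m)}.$$
It holds if $Z$ is a sum of $m$ martingale differences in $[-1,1]$ [Azuma, 1967]. It also holds if $Z$ is a centered sum of $m$ draws without replacement from a population in $[0,1]$ [Hoeffding, 1963].

The sums $Z(\mathbf T)$ below have $m\le N$ terms, and each term changes by at most $2/N$ when $\mathbf T$ is moved to the net. A union bound and integration of the tail therefore give
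$$\mathbb E\sup_{\mathbf T}|Z(\mathbf T)|=O(\sqrt{mH}).\tag{1}$$

**One frame.** Fix a step $k$. Let $h_c$ and $h'_c$ be the runs of $c\in\mathcal C$ before and after that step. Let $\mathbf T[T]$ denote $\mathbf T$ with $T_k$ replaced by $T$. Then $v_{\mathbf T[T]}(h_c)$ is affine in $T$. It is the expectation of $v_{\mathbf T}(h'_c)$ if $c$ is served under $T$.

Consider a group $\Gamma\subseteq\mathcal C$ and its frame, of size $b\le B$. Let $T^{(r)}$ be nature's choice at position $r$, and let $U_r$ be the set of copies still unserved at that position. Write $w=\frac1b\sum_rT^{(r)}$. Then
$$
\begin{aligned}
\sum_{c\in\Gamma}v_{\mathbf T}(h'_c)
&\approx\sum_{r=1}^b\frac1{|U_r|}\sum_{c\in U_r\cap\Gamma}v_{\mathbf T[T^{(r)}]}(h_c)\\
&\approx\sum_{r=1}^b\frac1b\sum_{c\in\Gamma}v_{\mathbf T[T^{(r)}]}(h_c)
=\sum_{c\in\Gamma}v_{\mathbf T[w]}(h_c)\\
&\approx\frac n{|\mathcal C|}\sum_{c\in\mathcal C}v_{\mathbf T[w]}(h_c).
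\end{aligned}
$$
Here $\approx$ means that the supremum over $\mathbf T$ of the absolute difference has expectation $O(\sqrt{BH})$. The three approximations are justified as follows.

1. Let $Y_r=v_{\mathbf T}(h'_c)$ if position $r$ serves a copy $c\in\Gamma$, and $Y_r=0$ otherwise. The left side is $\sum_rY_r$, and the $r$-th term on the right is the conditional expectation of $Y_r$. Apply (1) to the resulting martingale.
2. Given the information at the start of the frame, $U_r$ is a uniform subset of the frame of size $m=b-r+1$. By (1), the $r$-th terms differ by $O(\sqrt{H/m})$ in expected supremum. That supremum includes the $k$-th coordinate, so it covers the adaptively chosen $T^{(r)}$. Finally, $\sum_{m\le b}m^{-1/2}\le2\sqrt b$.
3. Given the play before the split, $\Gamma$ is a uniform subset of $\mathcal C$ of size $n\le B$. Apply (1), again uniformly in the $k$-th coordinate.

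**All frames.** Sum over the groups, divide by $|\mathcal C|$, and use affinity in the $k$-th coordinate:
$$\mathbb E\sup_{\mathbf T}\Big|\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\big(v_{\mathbf T}(h'_c)-v_{\mathbf T[W_k]}(h_c)\big)\Big|=O(\sqrt{BH}/n).$$
Because of the supremum, we may insert the random vector $\mathbf T=(W_0,\dots,W_{K-1})$. The sum over $k$ then telescopes from $F(W_0,\dots,W_{K-1})$ to the average of $f(\omega^c)$. ∎

### A.2 Smoothness

Let $E$ be the linear span of $\mathcal T-\mathcal T$. John's theorem [1948], applied to the norm $|\cdot|$, gives a Euclidean norm on $E$ with $|X|\le\|X\|\le\sqrt d\,|X|$. In it, $\mathcal T$ has diameter at most $2\sqrt d$. Give $E^K$ the product Euclidean norm, and take derivatives of $F$ along $E^K$.

**Lemma 3.** *The Hessian of $F$ has operator norm at most $\beta$ on $\mathcal T^K$.*

*Proof.* The function $F$ is a sum over runs of products with one factor from each $T_k$. Its second derivative in directions $X,Y\in E^K$ is the sum, over $k\ne l$, of the expressions obtained by replacing $T_k$ by $X_k$ and $T_l$ by $Y_l$. Summing absolute values from the last step backwards bounds each expression by $|X_k||Y_l|$. By Cauchy–Schwarz, the total is at most $K\|X\|\|Y\|$.

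If $p_{\min}>0$, convexity implies that all members of $\mathcal T$ have the same support. Under the law of the run, put
$$\xi_k=\frac{X_k(s_k,a_k,s_{k+1})}{T_k(s_k,a_k,s_{k+1})},$$
and define $\zeta_k$ from $Y_k$ in the same way. The rows of $X_k$ sum to zero and vanish off the support. So the $\xi_k$ are martingale differences with $\mathbb E\xi_k^2\le|X_k|^2/p_{\min}$, and likewise for the $\zeta_k$. The second derivative equals
$$\mathbb E\Big[f\cdot\Big(\sum_k\xi_k\sum_l\zeta_l-\sum_k\xi_k\zeta_k\Big)\Big].$$
By Cauchy–Schwarz, its absolute value is at most $2\|X\|\|Y\|/p_{\min}$. ∎

### A.3 Proof of Lemma 2

For functions of $t$, use the inner product $\langle g,g'\rangle=\mathbb E_t[g(t)\cdot g'(t)]$ and its norm. For $0\le j<L$, put $\delta_j=w_j-w_{j+1}$ and $e_j=\|\delta_j\|$. The $\delta_j$ are orthogonal and $w_L$ is constant, so
$$\sigma^2:=\sum_je_j^2=\|w_0-w_L\|^2\le4d.$$
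Let $G(w)=\nabla F(w,\dots,w)=(G_k(w))_{k=0}^{K-1}$. By Lemma 3, $G$ is $\beta\sqrt K$-Lipschitz on $\mathcal T$.

Fix $i$ and put $r=i+q$. Define
$$(Dg)(t)=\big(g(t+k2^i)-g(t)\big)_{k=0}^{K-1},\qquad b_{r,j}=\sum_{l=j}^{L-1}2^{(r-l)/2}e_l\quad(r\le j\le L).$$

**Shifts of coarse averages.** The function $\delta_l$ is constant on blocks of length $2^l$. For $l\ge r$, a shift by $\tau$ with $|\tau|\le2^r$ moves a fraction $|\tau|/2^l$ of each block into a neighboring block. Hence
$$\|\delta_l(\cdot+\tau)-\delta_l\|^2\le4\cdot2^{r-l}e_l^2.$$
For $j\ge r$, the triangle inequality over $l\ge j$ gives
$$\|w_j(\cdot+\tau)-w_j\|\le2b_{r,j},\qquad\|Dw_j\|\le2\sqrt K\,b_{r,j}.\tag{2}$$

**Summation by parts.** For $j\ge r$ and every $E$-valued $g$, a change of variables gives
$$\langle G(w_j),Dg\rangle=\mathbb E_t\Big[g(t)\cdot\sum_k\big(G_k(w_j(t-k2^i))-G_k(w_j(t))\big)\Big].$$
Let $\tau=(K-1)2^i<2^j$. The window $[t-\tau,t]$ meets at most two blocks of scale $j$. Thus each $w_j(t-k2^i)$ equals $w_j(t)$ or $w_j(t-\tau)$. The inner sum therefore has norm at most
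$$\sum_k\|G_k(w_j(t-\tau))-G_k(w_j(t))\|\le\beta K\|w_j(t-\tau)-w_j(t)\|.$$
With (2) we obtain
$$|\langle G(w_j),Dg\rangle|\le2\beta K\,b_{r,j}\|g\|.\tag{3}$$

**Telescoping over scales.** Since $Dw_L=0$,
$$\langle G(w_r),Dw_r\rangle=\sum_{j=r}^{L-1}\Big(\langle G(w_j)-G(w_{j+1}),Dw_j\rangle+\langle G(w_{j+1}),D\delta_j\rangle\Big).$$
Bound the first term by (2) and the Lipschitz property, and the second by (3). As $b_{r,j+1}\le b_{r,j}$,
$$|\langle G(w_r),Dw_r\rangle|\le4\beta K\sum_{j=r}^{L-1}e_jb_{r,j}.\tag{4}$$

**Taylor expansion.** Put $g=w_i-w_r$ and $h_i=\|g\|$. The two arguments of $F$ in the $i$-th summand of the lemma differ by
$$z(t)=\big(g(t+k2^i)\big)_k+Dw_r(t)=(g(t),\dots,g(t))+Dg(t)+Dw_r(t).$$
By (2), $\|z\|\le\sqrt K(h_i+2b_{r,r})$. By Lemma 3 and convexity of $\mathcal T^K$, the summand is at most
$$|\langle G(w_r),z\rangle|+\tfrac\beta2\|z\|^2.$$

On each block of scale $r$, the function $G(w_r)$ is constant and $g$ has mean zero. So $(g,\dots,g)$ contributes nothing to the inner product. By (3) and (4), the summand is at most
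$$\beta K\Big(2b_{r,r}h_i+4\sum_{j\ge r}e_jb_{r,j}+\tfrac12(h_i+2b_{r,r})^2\Big)\le\beta K\Big(3h_i^2+4b_{r,r}^2+4\sum_{j\ge r}e_jb_{r,j}\Big).$$

**Summing over $i$.** Orthogonality gives $h_i^2=\sum_{j=i}^{i+q-1}e_j^2$, so $\sum_ih_i^2\le q\sigma^2$. Let $\alpha=\sum_{m\ge0}2^{-m/2}$, which satisfies $\alpha^2<12$. Young's convolution inequality gives $\sum_rb_{r,r}^2\le\alpha^2\sigma^2$ and
$$\sum_r\sum_{j\ge r}e_jb_{r,j}\le\alpha\sum_{j\le l}2^{(j-l)/2}e_je_l\le\alpha^2\sigma^2 .$$
The total is at most $(3q+96)\beta K\sigma^2$. ∎

### A.4 Proof of Theorem 2

Use the schedule of Definition 3, and put $\Lambda=\beta dK\log(2K)$. The claim is trivial if $\log N\le16\Lambda$. Otherwise,
$$K,d\le\log N,\qquad J\ge\tfrac18\log N\ge\max\{q,1\},\qquad n\ge\frac{2\sqrt N}{\log N}.$$
Every frame contains between 1 and $K$ groups of each scale, so it is nonempty and has at most $nKJ$ copies. The cohorts contain
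$$N_0=nJ2^L-n(K-1)(2^J-1)\le N$$
copies in total, and
$$1-\frac{N_0}N\le\frac{J2^L}N+K2^{J-L}=O\Big(\frac1{\log N}\Big).$$
For each cohort, the error in Lemma 1 is
$$O\big(K\sqrt{KJH/n}\big)=O\big(N^{-1/4}\log^4N\big)=O(1/\log N).$$

For cohort $(i,x)$ we have $W_k=w_i((x+k)2^i)$. Consider
$$\Phi=\frac1J\sum_{i<J}\mathbb E_tF\big((w_i(t+k2^i))_{k=0}^{K-1}\big).$$
This is an average of numbers in $[0,1]$. It gives the value $F(W_0,\dots,W_{K-1})$ of cohort $(i,x)$ weight $2^i/(J2^L)$, which is at least that cohort's share $n2^i/N$ of the batch.

Match these shares with the corresponding weights in $\Phi$. The unmatched weight on each side is $1-N_0/N$. Therefore
$$\mathbb E\Big|\frac1N\sum_{c=1}^Nf(\omega^c)-\Phi\Big|=O(1/\log N).$$

Since $J-1\le L-q$, Lemma 2 shows that in every play, $\Phi$ is within $O(\Lambda/\log N)$ of
$$\frac1J\sum_{i<J}\mathbb E_tF\big(w_{i+q}(t),\dots,w_{i+q}(t)\big).$$
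Let $\lambda$ be the law of $w_{i+q}(t)$ for a random play and independent uniform $i<J$ and $t$. It has finite support in $\mathcal T$ and does not depend on $f$. The expectation of the last display is $\sum_T\lambda(T)\,\mathbb E_{P^\pi_T}f$. Taking the supremum over $f$ proves the theorem. ∎

## Appendix B: Amortized Value

This appendix proves Theorem 1.

### B.1 Nature First: Upper Bound

Fix a batch policy $\Pi$ and $T\in\mathcal T$. Define a policy $\pi$ for $M$ as follows. Pick a copy $c$ uniformly, let the real process play its role, simulate the other copies privately using $T$, and follow $\Pi$.

Suppose nature constantly plays $T'$ in the batch. The probability of an agent history together with a run of copy $c$ is a product of three kinds of factors:

- the action probabilities of $\Pi$;
- the transition probabilities along the run of $c$;
- for each other copy, the probability of its observations under its sequence of actions.

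If $T'\sim T$, the last factors do not change when $T'$ is replaced by $T$. Averaging over $c$, the reward of $\Pi$ against the constant choice $T'$ equals $V(\pi,T')$.

Constant choices are valid under every stickiness. So $\Pi$ guarantees at most $\max_\pi\min_{T'\sim T}V(\pi,T')$. Since $\Pi$ and $T$ were arbitrary, $V(M^N)\le V^\infty$.

### B.2 Nature First: Lower Bound

**Long tasks.** Let $M_m$ be the RPOMDP of horizon $mK$ that runs $m$ copies of $M$ consecutively, with rewards divided by $m$. Its states are pairs $(s,k)$, observed as $(O(s),k)$. When $k<mK$ is a multiple of $K$, the next transition and reward are those of $s_I$. Its set of transition functions is an affine image of $\mathcal T$, and hence is compact and convex.

The agent can play a batch of $\lfloor N/m\rfloor$ copies of $M_m$ inside $M^N$, and serve the fewer than $m$ remaining copies last. Theorem 2 applied to $M_m$ gives
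$$\liminf_{N\to\infty}V(M^N)\ge V^{\mathrm{full}}(M_m)\qquad\text{for every }m.\tag{5}$$

**Learning a fixed model.** Let $Q_T$ be the law of the agent's history in $M$ under $T$ and uniformly random actions. It is continuous in $T$, and $Q_T=Q_{T'}$ exactly when $T\sim T'$. For $\rho>0$, put
$$V_\rho=\inf_T\max_\pi\min\{V(\pi,T'):\|Q_{T'}-Q_T\|_1\le\rho\}.$$

In $M_m$, play uniformly in the first $\lceil\sqrt m\rceil$ copies and form the empirical law $\hat Q$ of their histories. In the remaining copies, use a policy $\pi$ that maximizes
$$\min\{V(\pi,T'):\|Q_{T'}-\hat Q\|_1\le\rho/2\},$$
or any policy if this set is empty.

Let $T$ be the true model. By Chebyshev's inequality, $\|\hat Q-Q_T\|_1\le\rho/2$ with probability tending to 1, uniformly in $T$. In that event, the candidate models include $T$, and all of them satisfy $\|Q_{T'}-Q_T\|_1\le\rho$. Thus $V(\pi,T)\ge V_\rho$. It follows that
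$$\liminf_{m\to\infty}V^{\mathrm{full}}(M_m)\ge V_\rho.\tag{6}$$

**Letting $\rho$ tend to zero.** Suppose $\sup_{\rho>0}V_\rho<V^\infty-\varepsilon$ for some $\varepsilon>0$. For each $j$, choose $T_j$ at which the max–min in $V_{1/j}$ is below $V^\infty-\varepsilon$. By compactness, we may pass to a subsequence with $T_j\to T$.

Choose $\pi$ with $V(\pi,T')\ge V^\infty$ for all $T'\sim T$. There are $T'_j$ with
$$\|Q_{T'_j}-Q_{T_j}\|_1\le1/j\quad\text{and}\quad V(\pi,T'_j)<V^\infty-\varepsilon.$$
Any limit point $T'$ satisfies $T'\sim T$ and $V(\pi,T')\le V^\infty-\varepsilon$, a contradiction. Together with (5) and (6), this proves part 1.

### B.3 Agent First

Fix $\varepsilon>0$. The agent can run the copies consecutively, each with fresh randomness and a policy that guarantees $V^{\mathrm{zero}}-\varepsilon$ in $M$. Given the play before a copy starts, nature's behavior on that copy is a nature policy for $M$. Hence $V(M^N)\ge V^{\mathrm{zero}}-\varepsilon$.

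Conversely, since supremum and infimum commute, some nature policy $\theta$ holds every agent policy in $M$ to at most $V^{\mathrm{zero}}+\varepsilon$. In the batch, nature sees which copy is served and applies $\theta$ to that copy's own history and current action, using fresh randomness.

Fix a batch policy and a copy $c$. An agent in $M$ can privately simulate all other copies, including their instances of $\theta$. So the expected total reward of $c$ is that of some agent policy against $\theta$, and is at most $V^{\mathrm{zero}}+\varepsilon$. Averaging over $c$ and letting $\varepsilon\to0$ proves part 2. ∎

## Appendix C: Optimality

This appendix proves Theorem 3. Both models have one action, one observation, and one variable $y\in[-\frac12,\frac12]$. Each of the first $K-1$ steps draws a hidden coin $x_k\in\{-1,1\}$ with mean $y$. The state stores what is needed to pay a reward $f(x_1,\dots,x_{K-1})$ in the last step. Thus $d=1$ and $p_{\min}=1/4$.

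The agent observes only the step counters, so a batch policy is just a schedule. In this appendix, put $L=\lceil\log(NK)\rceil$, and let blocks be dyadic intervals of the time steps $0,\dots,2^L-1$.

Nature draws a sequence $y(t)$ in advance, independently of the schedule. It suffices to bound $\mathbb Ef$ for arbitrary fixed service times $t_1<\dots<t_{K-1}$ of one copy.

### C.1 The Rate

Let $K=4$ and
$$f=\tfrac12+\tfrac18(2x_1x_3-x_1x_2-x_2x_3)\in[0,1].$$
For constant $y$ we have $\mathbb Ef=1/2$, so $V^{\mathrm{full}}=1/2$.

Nature picks a scale uniformly from $\{0,\dots,L\}$. On each block of that scale, it independently sets $y$ to $\frac12$ or $-\frac12$ with equal probability. Let $j_{kl}$ be the least scale at which $t_k$ and $t_l$ share a block. Then
$$\mathbb E[x_kx_l]=\frac{L+1-j_{kl}}{4(L+1)}.$$

The smallest block containing $t_1$ and $t_3$ has them in different halves. It also contains $t_2$, which shares a half with one of them. Hence $j_{12}+j_{23}\le2j_{13}-1$, and
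$$\mathbb Ef\le\frac12-\frac1{32(L+1)}.$$
Since $L+1\le\log N+4$, part 1 follows.

### C.2 The Horizon

Let $m=\lfloor(K-1)/3\rfloor\ge2$ and $\eta=\sqrt{80/m}$. Let $X_1,X_2,X_3$ be the averages of three consecutive groups of $m$ coins. Pay 1 if $|X_1-X_2|\le\eta$ and $|X_3-X_2|\le\eta$, and pay 0 otherwise. Storing the step count and three partial sums takes $O(K^4)$ states.

Given the biases, each of the two differences has variance at most $2/m$. It therefore deviates from its mean by more than $\eta$ with probability at most $1/40$. For constant $y$ both means are zero, so $V^{\mathrm{full}}\ge0.95$.

For every block $I$ of scale less than $L$, nature independently draws $\xi_I$ uniformly from the 41 values $9\eta j$ with integer $|j|\le20$. It sets
$$z(t)=\sum_{I\ni t}\xi_I$$
and lets $y(t)$ be $z(t)$ clipped to $[-\frac12,\frac12]$. Let $Z_1,Z_2,Z_3$ be the averages of $z$ over the service times of the three groups.

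Take the smallest block containing all times of the middle group. Both of its halves contain such times, and one half $I$ contains at least $m/2$ of them. If $I$ is the right half, it contains no time of the first group. If it is the left half, it contains no time of the third group. By symmetry, assume the former.

The coefficient of $\xi_I$ in $Z_2-Z_1$ is then at least $1/2$. Given all other increments, $Z_2-Z_1$ takes 41 equally likely values spaced at least $4.5\eta$ apart. Hence
$$\Pr(|Z_2-Z_1|\le2\eta)\le1/41.$$

Each $z(t)$ is a sum of $L$ independent centered terms bounded by $180\eta$. By Hoeffding's inequality, the probability of clipping at any of the $3m$ service times is at most
$$6m\exp\Big(-\frac1{8L(180\eta)^2}\Big).$$
Since $\eta^2=80/m$, there is a constant $c_1>0$ such that this is at most $1/20$ whenever $L\le c_1m/\log m$. For a suitable $c_0>0$ and all large $K$, that condition follows from $\log N\le c_0K/\log K$.

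If the reward is 1, then clipping occurred, or $|Z_2-Z_1|\le2\eta$, or $X_2-X_1$ deviated from its conditional mean by more than $\eta$. Therefore
$$\mathbb Ef\le\frac1{20}+\frac1{41}+\frac1{40}<0.1,$$
which proves part 2. ∎
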